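# THE STRENGTH OF KNAPSACK FACETS LIFTED FROM MINIMAL COVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely the facets lifted from minimal covers approximate a knapsack polytope in $n$ variables. For the class characterized by Balas and Zemel, fractional members included, the worst-case integrality gap is $(1+o(1))\ln n/\ln\ln n$ for the maximization problem and $\Theta(n)$ for the minimization problem.

We then admit the down-lifting of variables fixed at 1, and count the *phases* of a sequential lifting, i.e., its maximal runs of steps in one direction. Let $\alpha(n)$ be the inverse Ackermann function. With $\alpha(n)+3$ phases, both gaps are at most 62, and adding the facets to the linear programming relaxation lowers its maximization gap from 2 to at most 1.999. With $\alpha(n)-5$ phases, both worst-case gaps tend to infinity, and that of the strengthened relaxation tends to 2. Thus sequentially lifted covers describe every knapsack polytope within a constant factor, and the number of phases needed in the worst case is $\alpha(n)+O(1)$. In particular, the customary order (up, down, up) has no constant guarantee.

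## 1. Introduction and preliminaries

Balas and Zemel [3] characterized the facets of the knapsack polytope associated with minimal covers. These facets, and their variants obtained by first fixing some variables at 1, have become standard cutting planes [10], [12]. Our subject is how much of the polytope they describe when all of them are used.

In § 2 we settle this question asymptotically for the class of [3]. Its gap is unbounded, and its fractional members do not improve the leading term. In § 3 we show that alternating the direction of sequential lifting gives coefficients roughly proportional to the weights, and hence a constant gap. The number of alternations used grows as the inverse Ackermann function. In § 4 we show that this number is optimal up to an additive constant, whatever the choice of covers and lifting sequences.

Much of the work following [3] concerns computation. Zemel [22] gave a polynomial algorithm for sequential up-lifting, and Chen and Dai [9] proved general sequential lifting NP-hard. For recent sequence-independent procedures see [15], [20]. Hunsaker and Tovey [13] showed that up-lifted covers can leave an exponential branch-and-bound tree. Simultaneous lifting together with complementing yields all facets [4], but this does not bound the strength of sequential lifting.

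Gaps are known for other relaxations. The linear programming relaxation has gap 2 for maximization, and extended formulations do better [6]. The knapsack-cover inequalities of Carr et al. [8], a different family, have gap 2 for minimization. Inequalities of bounded pitch, among them unlifted covers, leave that gap unbounded [11]; see also [7]. We know of no earlier constant bound for sequentially lifted covers. The nearest precedent for § 3 is an example of Gu, reproduced in [9], in which alternating the direction recovers a knapsack inequality with Fibonacci weights. Our constants are not optimized, and the examples of § 4 are far too large to bear on computational practice.

Consider the inequality
$$\sum_{j\in N}a_jx_j\le b, \tag{1}$$
where $N=\{1,\dots,n\}$ and $b\ge a_1\ge\dots\ge a_n$ are positive integers. Let $P$ be the convex hull of its 0–1 solutions, and $L$ the set of its solutions in $[0,1]^n$. We call $a_j$ the *weight* of item $j$ and $b$ the *capacity*. We write $a(X)=\sum_{j\in X}a_j$, and similarly for other vectors. A set $X$ is *feasible* if $a(X)\le b$, and a *cover* otherwise. A cover is *minimal* if its proper subsets are feasible.

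A facet of $P$ is *associated* with the minimal cover $S$ if it has the form
$$x(S)+\sum_{j\in N-S}\beta_jx_j\le |S|-1. \tag{2}$$
Every minimal cover has such a facet [17]. Let $S_h$ consist of the first (heaviest) $h$ items of $S$. Following Balas [2], put $\pi_j=h$ when $a(S_h)\le a_j<a(S_{h+1})$.

**Theorem 1** (Balas and Zemel [3, Theorems 3 and 7]). *Every facet (2) satisfies $\pi_j\le\beta_j\le\pi_j+1$ for all $j\in N-S$.*

We next recall sequential lifting in both directions [21], [16], [12]. Choose a minimal cover $S$ and a *seed* $C\subseteq S$ with $|C|\ge2$. The variables of $S-C$ are initially fixed at 1, and those of $N-S$ at 0. At each stage there is a set $F$ of free items with coefficients $\beta_j$, and a current capacity $r$. Initially $F=C$, $r=b-a(S-C)$, and $\beta_j=1$ on $C$. Put
$$f(z)=\max\{\beta(X): X\subseteq F,\ a(X)\le z\},$$
with $f(z)=-\infty$ for $z<0$, and
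$$\varphi^-(z)=f(r)-f(r-z),\qquad \varphi^+(z)=f(r+z)-f(r).$$
Each step adds one item to $F$.

* *Up-lifting* an item $j\in N-S$ requires $a_j\le r$ and sets $\beta_j=\varphi^-(a_j)$.
* *Down-lifting* an item $j\in S-C$ sets $\beta_j=\varphi^+(a_j)$ and increases $r$ by $a_j$.

The coefficients are nonnegative integers. At every stage the knapsack polytope on $F$ with capacity $r$ is full-dimensional, and $\sum_{j\in F}\beta_jx_j\le f(r)$ is one of its facets [16]. When $F=N$ we call the result a *lifted cover facet*. A *phase* is a maximal run of steps in one direction. The sequentially lifted facets of [3] need one phase, and the scheme of [12] uses three.

Fix any $t\in C$, and put $V=(F\cap S)-\{t\}$ and $U=F-V$. Then $f(r)=\beta(V)$ at every stage, so the current inequality has the equivalent forms
$$\sum_{j\in U}\beta_jx_j\le\sum_{j\in V}\beta_j(1-x_j),\qquad\quad \sum_{j\in F}\beta_j(1-x_j)\ge\beta(U). \tag{3}$$
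The slack $s=r-a(V)$ never changes, and $0\le s<a_t$.

Let $B$ be the set of points of $[0,1]^n$ satisfying all facets associated with minimal covers. Let $Q_k$ be the set of those satisfying all lifted cover facets obtainable in at most $k$ phases. For a relaxation $Q$ of $P$, the *gaps* $\gamma_{\max}(Q)$ and $\gamma_{\min}(Q)$ are the least numbers such that, for all $c\ge0$,
$$\max_{x\in Q}cx\le\gamma_{\max}(Q)\max_{x\in P}cx,\qquad 
\min_{x\in P}c(\mathbf 1-x)\le\gamma_{\min}(Q)\min_{x\in Q}c(\mathbf 1-x).$$
The second problem is the minimum knapsack problem in the variables $\mathbf 1-x$. The familiar bound $\gamma_{\max}(L)\le2$ gives, by scaling,
$$x\in[0,1]^n,\quad ax\le Kb,\quad K\ge1\quad\Longrightarrow\quad cx\le 2K\max_{x'\in P}cx'. \tag{4}$$

Finally, let $A_1(m)=2^m$, and for $p\ge2$ let $A_p(0)=1$ and $A_p(m+1)=A_{p-1}(A_p(m))$. Thus $A_p(2)=4$ for all $p$. Define
$$\alpha(n)=\min\{p\ge1: A_p(3)\ge n\}.$$

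## 2. Facets associated with minimal covers

Let $R$ be a set of items of weight at most $r$ each, listed from heaviest to lightest. Repeatedly remove the shortest initial segment of weight greater than $r$. We call these segments the *$r$-windows* of $R$. Each is a minimal cover for the capacity $r$, and the remainder weighs at most $r$. A window is *$T$-flat* if its largest weight is at most $T$ times its smallest.

**Theorem 2.** *With suprema taken over knapsacks having at most $n$ items, as $n\to\infty$,*
$$\sup\gamma_{\max}(B)=(1+o(1))\frac{\ln n}{\ln\ln n},\qquad \sup\gamma_{\max}(B\cap L)\to2,$$
$$n/4\le\sup\gamma_{\min}(B\cap L)\le\sup\gamma_{\min}(B)\le n .$$

*Proof.* (a) Let $x\in B$, and scale $c$ so that its maximum over $P$ is 1. Put $T=\ln n/(\ln\ln n)^2$. Let $S$ be the last $T$-flat $b$-window of $N$, if there is one, and let $w$ be its largest weight. Then $|S|-1\le Tb/w$.

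An item $j$ preceding $S$ has $\pi_j\ge1$, and so $a_j<(\pi_j+1)w\le2\pi_jw$. By Theorem 1, the sum of $a_jx_j$ over $S$ and the preceding items is at most $2Tb$. By (4), these items contribute at most $4T$ to $cx$.

The remaining windows are not $T$-flat, so their largest weights decrease by successive factors greater than $T$. These weights lie in $(b/n,b]$, so there are at most $1+\ln n/\ln T$ such windows. Each contributes at most 1, since the knapsack polytope on a minimal cover is described by the cover inequality and the bounds. The remainder also contributes at most 1. Hence
$$cx\le4T+2+\ln n/\ln T=(1+o(1))\ln n/\ln\ln n.$$

(b) For the lower bound let $m=\lfloor\log_2(n+1)\rfloor$. For $i=0,\dots,m-1$, take a class of $2^i$ items of weight $2^{-i}$. Let the capacity be $\ell=\lceil\log_2(m\log_2m)\rceil+3$. Here and in § 4, the data are to be scaled to integers.

Consider any valid inequality (2). Let $h$ be least with $a(S-S_h)\le\ell-1$. For each class $M$, the set $(S-S_h)\cup(M-S)$ is feasible, and therefore $\beta(M-S)\le h-1$.

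Let $w$ be the weight of the $h$th item of $S$. Fewer than $2/w$ items have weight at least $w$, so $h<2/w$. The set $S-S_{h-1}$ weighs more than $\ell-1$ and has no item heavier than $w$. Since each class weighs 1, the items of this set of weight at most $2^{2-\ell}w$ weigh more than 1 in total. Thus $|S|>2^{\ell-2}/w>2^{\ell-3}h$.

Put $\varepsilon=m2^{3-\ell}\le1/\log_2m$. At $x=(1-\varepsilon)\mathbf 1$, the left side of (2) is at most
$$|S|-mh+m(h-1)\le|S|-1.$$
So $x\in B$, and $c=a$ gives $\gamma_{\max}(B)\ge(1-\varepsilon)m/\ell=(1-o(1))\ln n/\ln\ln n$.

(c) For the other lower bounds we use a $(1,h)$-configuration [18]. Let $a_1=b-h+1$ and $a_j=1$ for $j\ge2$, with $b$ large. A minimal cover consists of item 1 and $h$ other items, and its lifting coefficients are zero. Hence $B\cap L$ contains the point with $x_1=1-n/a_1$ and $x_j=1-1/h$ for $j\ge2$.

Take $c_1=n-h$ and $c_j=1$ for $j\ge2$, and let $b\to\infty$. The two ratios tend to
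$$\frac{n-h}{n-1}+1-\frac1h\qquad\text{and}\qquad\frac{h(n-h)}{n-1}.$$
Choose $h=\lceil\sqrt n\rceil$ and $h=\lfloor n/2\rfloor$, respectively.

Finally, if $x\in B$, the set $\{j:1-x_j\ge1/n\}$ meets every cover. Thus $\gamma_{\min}(B)\le n$. Q.E.D.

**Remark 1.** Part (a) needs only the explicit coefficients $\pi_j$, while part (b) applies to every valid inequality (2), even if the cover is not minimal.

## 3. Lifting in alternating directions

The *density* of a free item is $\beta_j/a_j$. The *distortion* of a stage is the ratio of its largest density to its smallest. In the example of Theorem 2(b), every cover contains very different weights, and (2) gives them equal coefficients. We avoid this by starting from a small seed of nearly equal weights and passing its density on to heavier items. The first lemma adapts the exchange argument of [3] to both directions.

**Lemma 1.** *Suppose that at some stage all free items have weight at most $g$ and density in $[\rho,\sigma]$. Lift further items of weight at least $g$, all in the same direction. Each of them receives a coefficient $\beta_j\le\sigma(a_j+g)$. Moreover, $\beta_j\ge\rho(a_j-g)$ if it is up-lifted, or if it is down-lifted and $a_j\le a(U)$. A down-lifted item also has $\beta_j\le\beta(U)$.*

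*Proof.* Below, $X\subseteq U$ and $Y\subseteq V$. Validity of (3) means that
$$a(X)-a(Y)\le s\quad\Longrightarrow\quad\beta(X)\le\beta(Y). \tag{5}$$
Note that $s<g$.

(a) During up-lifting $V$ is unchanged, and
$$\beta_j=\min\{\beta(Y)-\beta(X):a(X)-a(Y)\le s-a_j\}.$$
For the upper bound take $X=\emptyset$ and $Y$ minimal with $a(Y)\ge a_j-s$. Such a set exists since $a_j\le r$, and it weighs less than $a_j+g$.

Now let $(X,Y)$ be optimal, and let $Y'\subseteq Y$ be maximal with $a(Y')\le a_j$. Since $a(Y)\ge a_j-s$, we have $a(Y')>a_j-g$. Applying (5) to $(X,Y-Y')$ gives $\beta_j\ge\beta(Y')\ge\rho(a_j-g)$.

(b) During down-lifting $U$ is unchanged, and
$$\beta_j=\max\{\beta(X)-\beta(Y):a(X)-a(Y)\le s+a_j\}\le\beta(U).$$
For the lower bound take $Y=\emptyset$ and $X$ maximal with $a(X)\le a_j$.

Now let $(X,Y)$ be optimal. If $a(X)\le a_j$, then $\beta_j\le\sigma a_j$. Otherwise let $X'\subseteq X$ be minimal with $a(X')\ge a_j$. Applying (5) to $(X-X',Y)$ gives $\beta_j\le\beta(X')\le\sigma(a_j+g)$. Q.E.D.

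If the new items weigh at least $2^qg$ and both bounds apply, the distortion grows by a factor of at most $\theta_q=(2^q+1)/(2^q-1)$. Put
$$\kappa_q=6\,(\theta_q\theta_{2q}\theta_{4q}\cdots)^3 .$$
Then $\kappa_q=\theta_q^3\kappa_{2q}$ and $\kappa_4=8.94\ldots<9$.

A minimal cover remains a minimal cover if we add items at least as heavy as its members and raise the capacity by their total weight. Hence a lifting may always be continued by down-lifting such items.

**Lemma 2.** *Let $p,m,r\ge1$ and $q\ge4$ be integers. Let $R$ and $H$ be disjoint sets of items of weight at most $r$ each, with no item of $H$ lighter than an item of $R$. Suppose that*
$$a(R)\ge(2q+3)(m+1)\,r,\qquad |R|<4^qA_p(m+2).$$
*Then the knapsack with capacity $r$ on some subset of $R$ has a lifted cover facet such that*

(i) *its steps form $p$ consecutive, possibly empty, runs with directions up, down, up, and so on;*

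(ii) *its up-lifted items weigh at least $r$ in total;*

(iii) *its distortion is at most $\kappa_q$, and remains so if $H$ is then up-lifted.*

*Proof.* We use induction on $p$. Let $W_1,\dots,W_e$ be the $r$-windows of $R$, and $w_i$ the largest weight in $W_i$.

(a) Suppose that some $W_i$ with $i\ge2$ is 2-flat. Take $C=S=W_i$ and up-lift $W_{i-1}$, then $H$. A lifted item has $\pi_j\ge1$ and $\pi_jw_i/2\le a_j<2\pi_jw_i$. By Theorem 1,
$$\frac{a_j}{2w_i}\le\beta_j\le\frac{2a_j}{w_i}+1\le\frac{3a_j}{w_i}.$$
The outer bounds also hold on the seed. The distortion is therefore at most 6, and (i)–(iii) hold.

(b) Otherwise, for each $i\ge2$, the lightest item of $W_i$ weighs less than $w_i/2$, and so
$$w_{i+1}<w_i/2\qquad(2\le i<e). \tag{6}$$
A window exceeds $r$ by at most its lightest weight, and these weights sum to less than $2r$. Also $|W_e|>r/w_e$. Thus
$$a(R)<(e+3)r,\qquad |R|>2^{e-2}. \tag{7}$$
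With $\lambda=2q+3$ we obtain $e\ge\lambda(m+1)-2\ge2q+m+4$, whence $|R|>4^qA_1(m+2)$. So $p\ge2$ in the present case.

For $j=0,\dots,m-1$ put $i_j=\lambda(j+1)-1$. Choose the largest such $j$ with
$$r/w_{i_j}\ge4^{q-1}A_p(j+2). \tag{8}$$
The value $j=0$ qualifies by (6). Write $i=i_j$ and $w=w_i$, and put $R'=W_{i+2q+2}$. This window exists by the bound on $e$. We claim that
$$|R'|<4^{2q}A_p(j+3). \tag{9}$$
If $j=m-1$, this follows from the hypothesis on $|R|$. If $j<m-1$, the window after $R'$ has index $i_{j+1}$, so $w_{i_{j+1}}\le a(R')/|R'|\le2r/|R'|$. A failure of (9) would then make $j+1$ satisfy (8).

(c) Designate one of $W_i$ and $W_{i+q+1}$ for down-lifting and the other for up-lifting. The one for down-lifting is $W_i$ if $p$ is even, and $W_{i+q+1}$ if $p$ is odd. It weighs more than $r$ and its items weigh at most $w$. Hence it has a subset $D$ with
$$w\le r':=r-a(D)<2w .$$
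Its other items are not used.

Put $m'=A_p(j+2)-2\ge2$. Since $4^{q-1}\ge2(4q+3)$, relations (8) and (9) give
$$a(R')>r\ge(4q+3)(m'+1)r',\qquad |R'|<4^{2q}A_{p-1}(m'+2).$$
The induction hypothesis thus applies to $R'$, with parameters $p-1,m',r',2q$ and with $H$ empty.

Continue the resulting lifting with the chosen items of $W_{i+q+1}$, then those of $W_i$. The former extend run $p-1$ and the latter form run $p$. The capacity becomes $r$, and (i) and (ii) hold.

All these new items weigh at most $w\le r'$, while the capacity and $a(U)$ are at least $r'$ throughout. So the up-liftings are permitted and both bounds of Lemma 1 apply. By (6), every item in each of the successive groups $W_{i+q+1}$, $W_i$, $H$ is at least $2^q$ times as heavy as every item free before that group. The final distortion is at most $\theta_q^3\kappa_{2q}=\kappa_q$. Q.E.D.

With $p=\alpha(n)$, $q=4$ and $m=1$, the hypothesis on $|R|$ is automatic. Thus $a(R)\ge22r$ suffices for distortion less than 9.

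A *partial facet* is a lifted cover facet of the knapsack with capacity $b$ on a subset of $N$; the omitted items have coefficient zero. Keeping $n$ fixed, call a point of the unit cube *admissible* if it satisfies all partial facets with at most $\alpha(n)+2$ phases. Up-lifting the omitted items strengthens a partial facet and adds at most one phase. Hence every point of $Q_{\alpha(n)+3}$ is admissible. Restrictions of admissible points to subsets of $N$ are admissible.

Call $Z$ a *removal set* if $N-Z$ is feasible, i.e., if $a(Z)\ge d:=a(N)-b$.

**Lemma 3.** *If $d>0$, there is a partial facet with at most $\alpha(n)+2$ phases such that $\beta(Z)\le62\,\beta(U)$ for every minimal removal set $Z$.*

*Proof.* Let $i$ be the largest index for which $\{1,\dots,i\}$ is feasible, and put $g=a_i$. If $d<61g$, use the inequality of the minimal cover $\{1,\dots,i+1\}$. Here $\beta(U)=1$, and a minimal removal set contains at most 61 of the items $1,\dots,i$.

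Suppose $d\ge61g$. Put $r=b-a(\{1,\dots,i-1\})$. Then $g\le r<2g$, and $\{i,\dots,n\}$ weighs $d+r$. Let $R$ be its shortest final segment of weight at least $22r$, and let $H=\{i,\dots,n\}-R$. Then $a(H)>d-21r-g>d-43g$.

Apply Lemma 2 and up-lift $H$. The densities lie in some interval $[\rho,\sigma]$ with $\sigma\le9\rho$. Now down-lift $1,\dots,i-1$, which raises the capacity to $b$. We have
$$\beta(U)\ge\rho(d-43g).$$
Further, $\beta_j\le\sigma a_j$ for $j\ge i$, and Lemma 1 gives $\beta_j\le\sigma(a_j+g)\le2\sigma a_j$ for $j<i$.

Let $\mu$ be the least weight in $Z$. By minimality, $a(Z)<d+\mu$. If $\mu\ge d$, then $Z$ is a single down-lifted item, and $\beta(Z)\le\beta(U)$. If $\mu\le g$, then $\beta(Z)\le2\sigma(d+g)$. If $g<\mu<d$, then
$$\beta(Z)\le\sigma(d+\mu)(1+g/\mu)\le2\sigma(d+g),$$
since $\mu+dg/\mu\le d+g$. In the last two cases,
$$\frac{\beta(Z)}{\beta(U)}\le\frac{18(d+g)}{d-43g}\le62. \qquad\text{Q.E.D.}$$

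**Theorem 3.** *For every knapsack with at most $n$ items and every $k\ge\alpha(n)+3$,*
$$\gamma_{\max}(Q_k)\le62,\qquad\gamma_{\min}(Q_k)\le62,\qquad\gamma_{\max}(Q_k\cap L)\le1.999 .$$

*Proof.* We prove the first two bounds for all admissible $x$. In (a) and (c), scale $c$ so that its maximum over $P$ is 1.

(a) A set of weight less than $22b$ can be partitioned into at most 43 feasible sets, since in a smallest partition any two parts together weigh more than $b$. We may therefore assume $a(N)\ge22b$.

Let $R$ be the shortest final segment of weight at least $22b$, and put $H=N-R$. Treating the heaviest item of $R$ separately, we get $c(R)\le44$. Lemma 2 with $r=b$, followed by the up-lifting of $H$, gives a partial facet with densities in some interval $[\rho,9\rho]$. Hence
$$\rho\sum_{j\in H}a_jx_j\le\beta(V)\le9\rho b .$$
By (4), $H$ contributes at most 18 to $cx$. Thus $cx\le62$.

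(b) We use the local ratio method [5]. We show by induction on $|N|$ that some removal set $Z$ has $c(Z)\le62\,c(\mathbf 1-x)$. If $N$ is feasible, take $Z=\emptyset$.

Otherwise take $\beta$ from Lemma 3, and let $\tau$ be largest such that $c'=c-\tau\beta\ge0$. Then $c'_j=0$ for some $j$. Apply the induction hypothesis to $N-\{j\}$ and $c'$, add $j$ to the set obtained, and pass to a minimal removal set $Z$ inside it. Then $c'(Z)\le62\,c'(\mathbf 1-x)$. By Lemma 3 and (3), also $\beta(Z)\le62\,\beta(U)\le62\sum_l\beta_l(1-x_l)$. Adding $\tau$ times this inequality to the previous one proves the claim.

(c) Let $\varepsilon=0.001$, and suppose $x\in Q_k\cap L$ has $cx>2-\varepsilon$. Then $N$ is not feasible. Order the items by nonincreasing $c_j/a_j$. Let $G$ be the longest feasible initial segment, $\tau$ the ratio of the next item, and $r=b-a(G)$. Since $x\in L$,
$$cx\le c(G)+\tau r-\sum_{j\notin G}(\tau a_j-c_j)x_j .$$
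Both $c(G)$ and $\tau r$ are at most 1, and the terms of the sum are nonnegative. So $c(G)$ and $\tau r$ exceed $1-\varepsilon$, and the sum is less than $\varepsilon$. Also $\tau b\le c(G)+\tau r\le2$, so $b/r\le2/(1-\varepsilon)$.

Consider the items outside $G$ with $a_j\le r$. Any set of them of weight at most $r$ fits with $G$, and so has profit at most $\varepsilon$. By (4) for the capacity $r$, they contribute at most $4\varepsilon/(1-\varepsilon)$ to $cx$. The items outside $G$ with $a_j>r$ and $c_j\le1/2$ have $\tau a_j-c_j\ge(1-2\varepsilon)c_j$. They contribute at most $\varepsilon/(1-2\varepsilon)$. If $K$ denotes the remaining items outside $G$, then
$$\sum_{j\in G}c_jx_j+x(K)>2-7\varepsilon . \tag{10}$$

Thus $K\ne\emptyset$; let $h$ be its lightest item. No two items of $K$ fit together, since their profits exceed $1/2$. Every lifted cover facet has $\beta_j\ge\beta_h$ for $j\in K$, as one sees by replacing $j$ with $h$ in a vertex of the facet that contains $j$.

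Lifting a two-element cover in $K$ containing $h$, if there is one, therefore shows that $x(K)\le1$. Define $x'$ on $G\cup\{h\}$ by $x'_h=x(K)$ and $x'_j=x_j$ for $j\in G$. Extending partial facets on $G\cup\{h\}$ to $N$ shows in the same way that $x'$ is admissible.

By (10), $c(\mathbf 1-x')<7\varepsilon$. Every removal set for $G\cup\{h\}$ costs at least $c(G)+c_h-1>1/2-\varepsilon$. Part (b) now gives $0.499<0.434$, a contradiction. Q.E.D.

**Corollary 3.1.** *Consider a 0–1 covering program $\min\{cy:Ay\ge d\}$ with nonnegative integer data, in which no single row forces a variable to 1. Convexifying every row exactly gives a bound at most 62 times the bound from the lifted cover facets of the rows.*

*Proof.* Suppose $\mathbf 1-y$ lies in the unit cube and satisfies these facets. By Theorem 3 and separation, $62y$ dominates a point of the integer hull of each row. Hence the vector with entries $\min\{62y_j,1\}$ lies in all these hulls. Q.E.D.

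**Remark 2.** For given $c$, parts (a) and (b) use at most $n$ facets, and these can be computed in polynomial time. Indeed, the choices in Lemma 2 require only counting and adding weights. Each recursive call has capacity at least $1/n$ times that of its parent. By (7), a call that does not end in case (a) has capacity at least $1/(\log_2n+5)$ times that of its parent. The coefficients produced by Lemma 2 are therefore at most $9n^2(\log_2n+5)^{\alpha(n)}$. The subsequent ones are at most $\beta(U)$ or $\beta(V)$, according to direction. All are polynomially bounded, so dynamic programming over values, as in [22], solves the lifting problems.

**Example.** Consider
$$8x_1+4(x_2+x_3)+2(x_4+\dots+x_7)+x_8+\dots+x_{15}\le16 .$$
Take $C=\{8,\dots,12\}$ and $S=C\cup\{1,2\}$, so that $r=4$. Up-lift $N-S$, and then down-lift items 2 and 1. Every item receives its weight as coefficient, so the knapsack inequality itself is a lifted cover facet with two phases. It is not associated with any minimal cover, because no set of items of equal weight is a cover.

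## 4. The number of phases required

Throughout this section all weights are powers of 2. We show that a phase can give nearly equal densities to items of very different weights only by copying that density from earlier phases. We often use the following elementary fact.

$(*)$ *If $y$ is a power of 2, then any set of items of weight at most $y$ each, and at least $y$ in total, has a subset of weight exactly $y$.*

Fix a stage of a lifting, and let $\omega$ be the least weight of a free item with positive coefficient. To analyze $f$, discard the items with coefficient zero and add sufficiently many *blanks*, i.e., items of weight $\omega$ and value zero. Here the *value* of a set $X$ is $\beta(X)$. Let $\bar r=\omega\lfloor r/\omega\rfloor$. For the multiples $z$ of $\omega$ under consideration, $f(r+z)$ is then the largest value of a set of weight exactly $\bar r+z$. A set of weight $\bar r$ and value $f(r)$ is called *tight*.

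The next lemma is a relative of the description by Pochet and Weismantel [19] of knapsack polytopes with divisible weights. We prove it by the package-merge procedure of Larmore and Hirschberg [14]. A *substitute* for an item is a set of lighter items with the same weight and value.

**Lemma 4.** *The items of weight $\omega$ other than blanks have value 1. There is a tight set $X_0$ such that every item outside $X_0$ heavier than $\omega$ has a substitute outside $X_0$. There is a tight set $X_1$ such that every item of $X_1$ heavier than $\omega$ has a substitute inside $X_1$.*

*Proof.* Construct lists $\mathcal L_y$ for $y=\omega,2\omega,4\omega,\dots$, each in order of nonincreasing value. The first consists of the items of weight $\omega$. If $y$ occurs in the binary expansion of $\bar r$, set aside the first member of $\mathcal L_y$. Join the other members in consecutive pairs, called *packages*, dropping an unpaired last member. Merge these packages, in order, with the items of weight $2y$ to form $\mathcal L_{2y}$.

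The union $X^*$ of the members set aside is tight, however ties are broken. Indeed, a solution uses a number of members of the lightest list whose parity is prescribed, and it may as well use the first ones. This reduces the problem to the next list. By downward induction on $y$, the members of $\mathcal L_y$ contained in $X^*$ form an initial segment, and the others are disjoint from $X^*$.

We claim that only one positive value occurs in $\mathcal L_\omega$, and that every heavier item ties in value with a package of its list. Suppose not. Choose one of two distinct positive values in $\mathcal L_\omega$, or the value of an item that ties with no package in a later list. Put $\delta_j=1$ for the items of that list having that value. Put $\delta_j=0$ for the other items of that and earlier lists. Proceeding through the later lists, give each item the $\delta$-value of a package with which it ties, or 0 if there is none.

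Two packages in a list tie only if all four of their halves tie. By induction, members of a list that tie under $\beta$ also tie under $\delta$. The lists therefore remain sorted under $\beta+\eta\delta$ for small $\eta$ of either sign, and $X^*$ remains optimal. It follows that $\delta(X)=\delta(X^*)$ for all tight $X$.

Extend $\delta$ by zero to the discarded items. Then $\delta x$ is constant on the current facet, so $\delta$ is a multiple of $\beta$. But $\delta\ne0$, and $\delta$ vanishes on an item of weight $\omega$ and positive value. This contradiction proves the claim.

All coefficients are now integer multiples of the positive value in $\mathcal L_\omega$. That value is 1, because the seed has coefficients 1. Finally, we obtain $X_0$ as $X^*$ by placing items before packages of equal value, and $X_1$ by placing them after. Q.E.D.

**Lemma 5.** *Let $y\ge\omega$ be a power of 2, and $z$ a positive multiple of $y$.*

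(i) *$\varphi^+(z)\le\varphi^+(z-y)+\varphi^+(y)$, and $\varphi^+(y)$ is the value of a set of weight $y$ disjoint from a tight set.*

(ii) *If $z\le r$, then $\varphi^-(z)\ge\varphi^-(z-y)+\varphi^-(y)$, and $\varphi^-(y)$ is the value of a set of weight $y$ contained in a tight set.*

*Proof.* Among the sets of weight $\bar r+z$ and largest value, choose $X$ to maximize first $|X\cap X_0|$ and then $|X|$. Let $Z$ and $Z'$ consist of the items of weight at most $y$ in $X-X_0$ and $X_0-X$, respectively. Then $a(Z)\equiv a(Z')\pmod y$.

Suppose $0<a(Z)<y$. By repeated use of $(*)$, some $Z''\subseteq Z'$ has $a(Z'')=a(Z)$. Since $X_0$ is tight, $\beta(Z)\le\beta(Z'')$. Replacing $Z$ by $Z''$ contradicts the choice of $X$.

Suppose $Z=\emptyset$. The lightest item of $X-X_0$ has a substitute outside $X_0$, and that substitute is necessarily outside $X$. Using it in place of the item again contradicts the choice of $X$.

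Hence $Z$ has a subset $Y$ of weight $y$. The sets $X-Y$ and $X_0\cup Y$ show that
$$\varphi^+(z)-\varphi^+(z-y)\le\beta(Y)\le\varphi^+(y).$$
For $z=y$ there is equality throughout. This proves (i).

For (ii), apply the same argument to complements, with values $-\beta$ and with the complement of $X_1$ in place of $X_0$. It gives an optimal set $X$ of weight $\bar r-z$ and a set $Y\subseteq X_1-X$ of weight $y$. The sets $X\cup Y$ and $X_1-Y$ show that $\varphi^-(z)-\varphi^-(z-y)\ge\beta(Y)\ge\varphi^-(y)$. Q.E.D.

**Lemma 6.** *Let $\omega$ and $\varphi$ refer to the start of a phase, where $\varphi=\varphi^+$ for down-lifting and $\varphi=\varphi^-$ for up-lifting. Every item of this phase with $\beta_j>1$ satisfies $a_j>\omega$ and $\beta_j=\varphi(a_j)$.*

*Proof.* Lifting an item of weight $z$ replaces the current $\varphi(y)$ by the maximum (down) or the minimum (up) of
$$\varphi(y)\quad\text{and}\quad\varphi(y+z)-\varphi(z).$$
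Let $y$ be a power of 2 that is at least the current $\omega$. If also $z\ge\omega$, then $y+z$ is a multiple of $\min\{y,z\}$, and Lemma 5 shows that $\varphi(y)$ does not change. For up-lifting with $y+z>r$ this is immediate.

If $z<\omega$, the pair $(\varphi(z),\varphi(y+z))$ equals $(0,\varphi(y))$ or $(\varphi(\omega),\varphi(y+\omega))$, because $f$ is constant between consecutive multiples of $\omega$. The same conclusion follows.

The current $\omega$ can only decrease. So $\varphi(y)$ is constant during the phase for every power of 2 that is at least the initial $\omega$. An item no heavier than the initial $\omega$ receives at most $\varphi(\omega)$, which is at most 1 by Lemmas 4 and 5. Q.E.D.

**Lemma 7.** *Suppose one phase lifts two items of weights $z'<z$, with coefficients greater than 1 and densities in $[\rho,\Lambda\rho]$. Let $y$ be a power of 2 with $4\Lambda z'\le y\le z$. Among the items free before this phase, those of weight at most $y$ and density in $[\rho/2,2\Lambda\rho]$ weigh at least $y/(4\Lambda)$ in total.*

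*Proof.* Work at the start of the phase. By Lemma 6, $z'>\omega$ and the two coefficients are $\varphi(z')$ and $\varphi(z)$. Let $Y$ be the set of weight $y$ and value $\varphi(y)$ given by Lemma 5. Below, $u$ ranges over the powers of 2 in $[z',z]$.

(a) For down-lifting, $\varphi(u)/u$ is nonincreasing by Lemma 5, and so lies in $[\rho,\Lambda\rho]$. A subset of $Y$ of weight at most $u$ has value at most $\varphi(u)$, since it can be added to a tight set.

The items of $Y$ of density greater than $\Lambda\rho$ weigh less than $z'$ in total. Otherwise they would include either a single item heavier than $z'$ or, by $(*)$, a subset of weight $z'$, and either violates the preceding bound. Their value is thus at most $\varphi(z')\le\Lambda\rho z'\le\rho y/4$.

The items of density less than $\rho/2$ have value at most $\rho y/2$. Since $\beta(Y)\ge\rho y$, the rest have value at least $\rho y/4$, and so weigh at least $y/(4\Lambda)$.

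(b) For up-lifting, $\varphi(u)/u$ is nondecreasing, and again lies in $[\rho,\Lambda\rho]$. A subset of $Y$ of weight $u$ has value at least $\varphi(u)$, since it can be removed from a tight set. As in (a), the items of $Y$ of density less than $\rho$, blanks included, weigh less than $z'\le y/4$. Since $\beta(Y)\le\Lambda\rho y$, those of density greater than $2\Lambda\rho$ weigh at most $y/2$. The rest weigh at least $y/4$. Q.E.D.

We now arrange the weights in nested blocks, so that each phase can spread a given density through only one more level of the nesting. Recursions of this kind are familiar from other inverse Ackermann bounds, such as those for interval chains [1].

**Theorem 4.** *Let $2\le k\le\alpha(n)-5$. With suprema taken over knapsacks having at most $n$ items,*
$$\sup\gamma_{\max}(Q_k)\ge k-1,\qquad\sup\gamma_{\min}(Q_k\cap L)\ge k-1,\qquad\sup\gamma_{\max}(Q_k\cap L)\ge2-\frac2k .$$

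*Proof.* (a) *Construction.* Put
$$\ell=2k+5,\qquad M=k\ell,\qquad\Lambda=2kM,\qquad\Lambda_p=4^{k-p}\Lambda\quad(0\le p\le k).$$
Let $\Gamma$ be the least power of 2 greater than $16k\Lambda_0$.

We generate items in order of nonincreasing weight. Let $w$ denote the last weight generated, with $w=1$ initially. A *block* of rank $p$ and total weight $\mu$ is generated as follows, where $\nu=w/\Gamma$ is evaluated when the block begins.

* If $p=0$, append $\mu/\nu$ items of weight $\nu$.
* If $p\ge1$, generate in succession $\mu/\nu$ blocks of rank $p-1$, each of total weight $\nu$.

The knapsack consists of $M$ successive blocks of rank $k$ and total weight 1, and has capacity $\ell$. Each quotient $\mu/\nu$ is a nonnegative integer power of $\Gamma$, since $w$ only decreases. Weights in different blocks of the same rank differ by a factor of at least $\Gamma$.

(b) *Size.* Put $\xi=2\Gamma/w$. We claim that a block of rank $p$ raises $\xi$ to at most $A_{p+1}(\xi)$. For $p=0$ the new value is $\Gamma\xi\le2^\xi$. For $p\ge1$ there are at most $\xi/2$ sub-blocks. By induction, with superscripts denoting iteration, the new value is at most
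$$A_p^{(\xi/2)}(\xi)\le A_p^{(\xi/2)}\bigl(A_{p+1}(\xi/2)\bigr)=A_{p+1}(\xi).$$
Since $M\le\Gamma$ and $2\Gamma\le A_{k+2}(\Gamma)$, the final value satisfies
$$\xi\le A_{k+1}^{(M)}(2\Gamma)\le A_{k+2}(2\Gamma). \tag{11}$$
Now $16k\Lambda_0=32k^3(2k+5)4^k<2^{10k}$, so
$$2\Gamma\le2^{10k+1}\le2^{A_{k+2}(3)}\le A_{k+3}(3).$$
Hence $\xi\le A_{k+2}(A_{k+3}(3))=A_{k+4}(3)<n$. The number of items is at most $M/w\le\xi/2$, which leaves room for one more.

(c) *Densities.* Fix a lifting with at most $k$ phases, and regard the seed as phase 0. We prove the following by induction on $p$.

> For every $\rho>0$, the items of phase $p$ with density in $[\rho,\Lambda_p\rho]$ meet at most two blocks of rank $p$.

For $p=0$ this holds because the coefficients are equal and $\Gamma>\Lambda_0$. Let $p\ge1$, and suppose there are such items in three different blocks. The lightest has coefficient at least 1. The other two, of weights $z>z'$, then have coefficients at least $\Gamma/\Lambda_p>1$.

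Let $E$ be the block of rank $p$ containing the item of weight $z'$. Evaluate $w$ at the start of $E$, and put $y=w/2$. Since $z\ge w$ and $z'\le w/\Gamma$, we have $4\Lambda_pz'\le y\le z$. Lemma 7 supplies items of earlier phases, each of weight at most $y$ and density in $[\rho/2,2\Lambda_p\rho]$, with total weight at least $w/(8\Lambda_p)$.

The endpoints of this density interval have ratio $\Lambda_{p-1}$. By the induction hypothesis for phases $0,\dots,p-1$, the items lie in at most $2p$ blocks of rank $p-1$. Being lighter than $w$, they lie in $E$ or after it. There, every block of rank $p-1$ weighs at most $w/\Gamma$. Their total weight is thus at most $2pw/\Gamma<w/(8\Lambda_p)$, a contradiction.

Consequently, the items of all phases with density in any interval $[\rho,\Lambda\rho]$, $\rho>0$, weigh at most $2k+2$ in total.

(d) *The facets are weak.* Write the final facet in the form (3). Then $a(V)>\ell-1$. List $V$ by nondecreasing density. Let $Y$ be the shortest initial segment of weight at least 1, and $\rho$ its last density. Then $\beta(Y)\le2\rho$.

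The part of $U$ in any one block of rank $k$ can replace $Y$ in $V$. By (5),
$$1\le\beta(U)\le2M\rho .$$
In particular $\rho>0$. The items of $V$ of density less than $\rho$ weigh less than 1. By (c), those of density greater than $\Lambda\rho$ weigh more than $\ell-2-(2k+2)=1$. Therefore
$$\beta(V)\ge\Lambda\rho\ge k\,\beta(U). \tag{12}$$
So $(1-1/k)\mathbf 1$ satisfies (3). The lifting was arbitrary, and hence this point belongs to $Q_k$. Its total weight is $(k-1)\ell$, so $c=a$ proves the first assertion.

(e) *Adding the knapsack inequality.* Add an item $*$ whose weight $a_*\ge M$ is a large power of 2, and raise the capacity to $\ell+a_*$. Every cover contains $*$, and by choosing $t\ne*$ we have $*\in V$. Part (c) is unchanged for the original items, and part (d) applies with $V-\{*\}$ in place of $V$. By (12), the point
$$x_*=1-M/a_*,\qquad x_j=1-1/k\quad(j\ne*)$$
belongs to $Q_k$. It also belongs to $L$.

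Let $c_*=M-\ell$ and $c_j=a_j$ for $j\ne*$. Over $P$, the maximum of $cx$ is $M$ and the minimum of $c(\mathbf 1-x)$ is $M-\ell$. At our point, as $a_*\to\infty$, these two objectives tend to $2(M-\ell)$ and $\ell$, respectively. The ratios tend to $2-2/k$ and $k-1$. Q.E.D.

**Remark 3.** The proof uses only that $C$ is a minimal cover for the initial capacity $r$. Theorem 4 therefore holds also when an arbitrary set of variables may be fixed at 1, as in [9].

The sets $Q_k$ decrease with $k$. Taking $k=\alpha(n)-5$ in Theorem 4 and comparing with Theorem 3 gives the threshold announced at the outset.

**Corollary 4.1.** *Fix $K\ge62$. For all sufficiently large $n$, the least number of phases that guarantees gap at most $K$ on all knapsacks with at most $n$ items lies between $\alpha(n)-4$ and $\alpha(n)+3$. This holds for each of $\gamma_{\max}$ and $\gamma_{\min}$.*

For a fixed number of phases, the same proofs bound the rate of growth of the gap. Put $\alpha_p(n)=\min\{m:A_p(m)\ge n\}$.

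**Corollary 4.2.** *For fixed $k\ge2$, the supremum of $\gamma_{\max}(Q_k)$ over knapsacks with at most $n$ items is $O(\alpha_{k-1}(n))$ and $\Omega(\alpha_{k+2}(n))$.*

*Proof.* For the upper bound, repeat part (a) of the proof of Theorem 3 with $p=k-1$ and $m=\alpha_{k-1}(n)$ in Lemma 2. The set $R$ now weighs $O(m)b$, and all remaining items are up-lifted in one final phase. For the lower bound, let $M\ge k\ell$ be arbitrary in the construction of Theorem 4. Then $\Gamma=O(M)$, the number of items is bounded by (11), and parts (c) and (d) give a gap of at least $M/(2\ell)$. Q.E.D.
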